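# Robust scheduling with budgeted uncertainty on both processing times and weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the worst-case weighted sum of completion times on one machine when the processing times and the weights are both uncertain. Each vector ranges over its own budgeted set, so the adversary maximizes a bilinear function. We give a polynomial time approximation scheme for arbitrary nonnegative integer data, with both budgets part of the input. The scheme also handles a single budget shared by the two vectors. In contrast, if the two vectors are chosen independently from two explicit lists, with numbers written in binary, we prove that no constant ratio is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$.

**Keywords** approximation schemes, budgeted uncertainty, weighted completion time

## 1 Introduction

In one of the oldest scheduling problems, a set $\mathcal J$ of $n$ jobs must be sequenced on one machine. Job $j$ has a processing time $p_j$ and a weight $w_j$. A schedule $\sigma$ costs $f(\sigma,p,w)=\sum_j w_jC_j(\sigma,p)$, where $C_j$ is the completion time of $j$. Smith's rule [15] solves the problem when the data are known. However, both the duration of a job and the cost of delaying it are often estimates. The robust approach then minimizes the maximum $F(\sigma)$ of $f(\sigma,p,w)$ over a set of scenarios $(p,w)$.

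Mastrolilli, Mutsanas and Svensson [13] showed that, for an explicit list of scenarios, it matters greatly whether one or both vectors are uncertain. With unit weights the problem is 2-approximable, and $\mathcal{NP}$-hard to approximate within less than $6/5$. When both vectors vary, it has no $O(\log^{1-\epsilon}n)$-approximation unless $\mathcal{NP}$ has quasi-polynomial algorithms.

The budgeted sets of Bertsimas and Sim [1] are usually more tractable than lists. Given nominal values $\bar p,\bar w$, deviations $\hat p,\hat w$ and budgets $\Gamma,\Lambda$, all nonnegative integers, let

$$U_p^\Gamma=\Big\{(\bar p_j+\xi_j\hat p_j)_{j\in\mathcal J}:\ \xi\in\{0,1\}^n,\ \sum_j\xi_j\le\Gamma\Big\},$$

and define $U_w^\Lambda$ likewise from $\bar w,\hat w,\Lambda$. Their tractability comes from linear programming duality, which gives, for every $c\ge0$,

$$\max_{p\in U_p^\Gamma}\sum_jc_jp_j=\sum_jc_j\bar p_j+\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_j\max(0,c_j\hat p_j-\theta)\Big\}.\tag{1}$$

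Bougeret, Pessoa and Poss [3] applied this idea to costs that are products of two parameters, only one of which is uncertain. They obtained a polynomial algorithm for unit weights, and proved strong $\mathcal{NP}$-hardness for arbitrary known weights. They later gave approximation algorithms for the weighted objective [4]. Other budgeted scheduling problems are studied in [2,10,11,16]. To our knowledge, these works let only one of the vectors $p$ and $w$ deviate.

We ask what happens when *both* factors of the product are uncertain. Does the problem become hard to approximate, as it does for lists? Extending the notation of [3], we write $1||U_p^\Gamma,U_w^\Lambda|\sum w_jC_j$ for the minimization of

$$F(\sigma)=\max_{p\in U_p^\Gamma,\ w\in U_w^\Lambda}f(\sigma,p,w).$$

The optimal multiplier $\theta$ in (1) now depends on $w$, so guessing it no longer yields a deterministic problem. We are not aware of any earlier constant-factor approximation.

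In Section 2 we give a polynomial time approximation scheme (PTAS) for this problem, with no restriction on the data or the budgets. By the hardness result of [3], there is no fully polynomial scheme unless $\mathcal P=\mathcal{NP}$. The exponent of our running time grows very quickly with $1/\epsilon$, so the interest of the scheme is theoretical. Its main ingredient is a polynomial family of job sets, independent of the budgets, that approximates the prefixes of every schedule. In Section 3 we show that the independence of $p$ and $w$ does not explain this result: for two independent lists of binary-encoded vectors, every constant ratio is $\mathcal{NP}$-hard to achieve. The superconstant bound of [13] pairs each time vector with one weight vector; for independent lists that paper gives $6/5$.

Our proofs use several known tools: linear grouping [8], the enumeration of monotone sequences of logarithmic length as in [5], two-dimensional Gantt charts [6,9], and shifted grids [12].

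**Example** Take two jobs and $\Gamma=\Lambda=1$, with $p_1\in\{1,99\}$, $w_1=10$, $p_2=10$ and $w_2\in\{1,99\}$. If only one vector may deviate, whichever it is, schedule $(1,2)$ costs 1099 and schedule $(2,1)$ costs 1100. If both may deviate, they cost 11781 and 2080. Replacing 10 by $k$ and 99 by $k^2-1$ shows that a schedule can be optimal for each uncertainty separately and arbitrarily bad for the two together.

**Notations** We write $[k]=\{1,\dots,k\}$, $S^c=\mathcal J\setminus S$ and $a(S)=\sum_{j\in S}a_j$. We set $P=\bar p(\mathcal J)+\hat p(\mathcal J)$ and $W=\bar w(\mathcal J)+\hat w(\mathcal J)$, and denote the optimal value by opt. We fix $\epsilon\le1/20$ with $1/\epsilon$ an integer, and let $q=1+\epsilon$. Constants and degrees of polynomials may depend on $\epsilon$. Logarithms are in base 2.

## 2 Minimizing weighted completion times with two budgets

**Theorem 1** *Problem $1||U_p^\Gamma,U_w^\Lambda|\sum w_jC_j$ admits a PTAS when $\Gamma$ and $\Lambda$ are part of the input.*

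A dynamic program that builds the schedule from left to right meets two obstacles. First, it must remember which jobs are scheduled. Geometric rounding can leave $\Theta(\log^4n)$ job types even for polynomially bounded data, so one bit per type is already too much. Second, the cost of a prefix is not a single number, since the best deviations in the prefix depend on those made later. Sections 2.1 and 2.2 remove these two obstacles. Both work with the following generalization of schedules.

**Definition 1** A *chain* is a sequence $\mathbf S$ of sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n=\mathcal J$. Its cost under $(p,w)$ is

$$f(\mathbf S,p,w)=\sum_{t=1}^np(S_t)\,w(S_t\setminus S_{t-1}),$$

and $F(\mathbf S)$ is the maximum of this cost over $U_p^\Gamma\times U_w^\Lambda$.

**Observation 1** *The prefixes of a schedule form a chain of the same cost. Conversely, a schedule that lists the jobs in the order in which they enter a chain, with ties broken arbitrarily, costs no more than the chain.*

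### 2.1 A polynomial family of prefixes

**Theorem 2** *One can compute in polynomial time a family $\mathcal F$ of $n^{O(1)}$ subsets of $\mathcal J$ with the following property. For every chain $\mathbf S$ there is a chain $\mathbf S'$ with all its sets in $\mathcal F$ such that $F(\mathbf S')\le(1+\epsilon)^4F(\mathbf S)$ for all $\Gamma$ and $\Lambda$.*

In this subsection only, we round every positive datum up to a power of $q$. This multiplies costs by a factor between 1 and $(1+\epsilon)^2$, so it suffices to prove the theorem for the rounded data with factor $(1+\epsilon)^2$.

Let $h$ be the smallest integer with $q^{h/2}\ge2$, and let $\beta=\epsilon(1-q^{-1/2})$. We choose constants $\eta,\kappa,\delta$, in this order, as reciprocals of integers such that

$$4\eta\le\frac\beta6,\qquad 2h\kappa\log\frac1\eta\le\frac\beta6,\qquad\frac{36c\delta}\eta\le\frac\beta6,\qquad\text{where } c=\frac{32h}\kappa\Big(2+\log\frac1{\eta\kappa}\Big).\tag{2}$$

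We first introduce objects that depend only on the data. A *label* is a pair $(a,\tau)$, where $a$ is one of the vectors $\bar p,\hat p,\bar w,\hat w$ and $\tau$ is a power of $q$. It is a *time label* for the first two vectors and a *weight label* for the other two. Job $j$ *carries* $(a,a_j)$ whenever $a_j>0$.

For a time label $u$ and a weight label $v$, the *class* $K=(u,v)$ consists of the jobs that carry both. We keep only nonempty classes, and fix an order on them by nondecreasing size. A job lies in at most four classes.

An ordered set of $s$ jobs can be *cut* into at most $2/\delta$ consecutive parts, each of which is a singleton or has at most $\delta s$ jobs. For each class and each of the four vectors, we sort the class by that vector and cut it into *slices*. A *cell* of the class is a nonempty intersection of four slices, one per vector. Finally, we sort each cell by job index and cut it into *pieces*. Every class has $O(1)$ cells and pieces.

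Now fix a chain $\mathbf S$.

**Definition 2** For a time label $(a,\tau)$, let

$$N_t(a,\tau)=\sum_{j\in S_t:\ a_j\ge\tau}\sqrt{a_j/\tau}.$$

For a weight label, the sum is over $S_t^c$ instead. The *rank* $r_t(u)$ of a label $u$ is $0$ if $N_t(u)=0$, is $\infty$ if $N_t(u)>n/\kappa$, and is otherwise the smallest power of two that is at least $N_t(u)$. We let $\rho_t(j)$ and $\rho'_t(j)$ be the smallest ranks of a time label and of a weight label carried by $j$, with $\min\emptyset=\infty$.

**Observation 2**

1. *Ranks are nondecreasing in $t$ for time labels and nonincreasing in $t$ for weight labels. They are nonincreasing in $\tau$.*
2. *For a time label, at most $r_t(a,\tau)$ jobs of $S_t$ have $a_j\ge\tau$. The same holds in $S_t^c$ for a weight label.*
3. *For fixed $t$ and $a$, at most $h$ labels $(a,\tau)$ share a given finite positive rank.*

The last item follows from $N_t(a,\tau/q)\ge\sqrt q\,N_t(a,\tau)$.

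Call a class $K=(u,v)$ *heavy* if, at some step $t$, both $r_t(u)$ and $r_t(v)$ are at most $|K|/\kappa$. The *owner* of a job is the first heavy class containing it, if there is one. Job $j$ is *active* at step $t$ if it has an owner $K$ and

$$\min\{\rho_t(j),\rho'_t(j)\}\ge\eta|K|.\tag{3}$$

For a cell $Z$ of $K$, let $Z^\circ$ be the set of jobs of $Z$ owned by $K$. Let $k_t(Z)$ be the largest number of initial pieces of $Z$ that together contain at most $|Z^\circ\cap S_t|$ jobs of $Z^\circ$. Let $B_t$ collect the jobs of $Z^\circ$ in these pieces, over all cells of all classes. Then $B_t$ grows with $t$, and

$$0\le|Z^\circ\cap S_t|-|Z^\circ\cap B_t|\le\delta|Z|.\tag{4}$$

Indeed, the difference is zero or strictly smaller than the size of the next piece.

We define $S'_0=\emptyset$, $S'_n=\mathcal J$ and, for $0<t<n$,

$$S'_t=\{j\text{ active at }t:\ j\in B_t\}\ \cup\ \{j\text{ inactive at }t:\ \rho_t(j)\ge\rho'_t(j)\}.$$

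Informally, an inactive job goes to the side where it is better hidden among other jobs, while the active jobs imitate $\mathbf S$ cell by cell.

**Lemma 1** *$\mathbf S'$ is a chain.*

*Proof* Fix a job $j$. The value $\rho_t(j)$ is nondecreasing in $t$, and $\rho'_t(j)$ is nonincreasing. If $j$ is never active, its membership is therefore monotone. Otherwise it is active during an interval of steps; let $K$ be its owner. Before the interval, $\rho_t(j)<\eta|K|\le\rho'_t(j)$ and $j$ is excluded. After the interval, $\rho'_t(j)<\eta|K|\le\rho_t(j)$ and $j$ is included. During the interval, $j$ follows $B_t$. □

**Lemma 2** *All sets $S'_t$ belong to a family $\mathcal F$ of size $n^{O(1)}$ that does not depend on $\mathbf S$ and can be computed in polynomial time.*

*Proof* Fix $0<t<n$. We describe $S'_t$ with $O(\log n)$ bits.

For each vector $a$, the largest $\tau$ of positive rank, if there is one, is one of the $n$ entries of $a$. Given this value, the ranks of all labels $(a,\tau)$ are determined by the number of labels of each finite positive rank. These are $O(\log n)$ numbers between 0 and $h$. Thus $O(\log n)$ bits describe $r_t$.

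Call a heavy class $K=(u,v)$ *live* if $r_t(u)$ and $r_t(v)$ are both at least $\eta|K|$. We claim that, for each power of two $s$, one can compute from $r_t$ a list of at most $c$ classes that contains all live classes with size in $[s,2s)$.

Let $K=(u,v)$ be such a class, and let $t_0$ be a step witnessing that it is heavy. If $t\le t_0$, then $r_t(u)\le2s/\kappa$; otherwise $r_t(v)\le2s/\kappa$. So one of the two labels has rank in $[\eta s,2s/\kappa]$, and there are at most $4h(2+\log\frac1{\eta\kappa})$ such labels. Suppose it is $u$, the other case being symmetric. There are two choices for the vector $b$ of $v$.

Sort the classes $(u,(b,\tau))$ with size in $[s,2s)$ by decreasing $\tau$, and let $K$ be the $\ell$-th. The first $\ell$ classes are disjoint. They contain at most $r_{t_0}(u)$ jobs of $S_{t_0}$ and at most $r_{t_0}(v)$ other jobs. Hence $\ell s\le4s/\kappa$, so $\ell\le4/\kappa$. This proves the claim.

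It follows that $O(\log n)$ further bits specify the live classes and the numbers $k_t(Z)$ for their cells. This information determines $S'_t$. Indeed, $j$ is active if and only if (3) holds for some live class $K$ containing $j$, and its owner is then the first such class. We obtain $\mathcal F$ by decoding all descriptions and adding $\emptyset$ and $\mathcal J$. □

Let $\mathcal J_u$ be the set of jobs that carry label $u$.

**Lemma 3** *For every step $t$ and time label $u$,*

$$|\mathcal J_u\cap S'_t|\le|\mathcal J_u\cap S_t|+\beta N_t(u).$$

*The same holds for weight labels, with $S'_t$ and $S_t$ replaced by their complements.*

*Proof* Assume $0<t<n$, and let $u$ be a time label of rank $r=r_t(u)$. If $r=\infty$, then $n<\kappa N_t(u)\le\beta N_t(u)$ and we are done. Otherwise $r\le2N_t(u)$, and every $j\in\mathcal J_u$ has $\rho_t(j)\le r$.

*Inactive jobs.* Consider an inactive $j\in\mathcal J_u\cap(S'_t\setminus S_t)$. It carries a weight label $v$ with $r_t(v)=\rho'_t(j)\le\rho_t(j)\le r$. By Observation 2(2), applied to each of the two weight vectors, at most $4\eta r$ such jobs have $r_t(v)<2\eta r$.

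Suppose instead that $2\eta r\le r_t(v)\le r$. The class $K=(u,v)$ contains $j$ and has size at most $r_t(u)+r_t(v)\le2r$, so it satisfies (3). If $K$ were heavy, $j$ would have an owner of size at most $|K|$ and would be active. So $K$ is not heavy. Since both its ranks are at most $r$, this gives $|K|<\kappa r$. There are at most $2h\log(1/\eta)$ possible labels $v$, so this case accounts for at most $2h\kappa\log(1/\eta)\,r$ jobs.

*Active jobs.* Let $A$ be the set of active jobs of $\mathcal J_u$. Their owners are live and have size at most $r/\eta$. Summing over $s$ in the claim of Lemma 2, the total size of these owners is at most $4cr/\eta$.

Fix one owner $K$. A job owned by $K$ lies in $A$ exactly when it carries $u$ and all its labels have rank at least $\eta|K|$. By Observation 2(1), this says that each of its four data lies in an interval depending only on $K,u,t$. For each vector, at most two slices have jobs both inside and outside the interval. These slices are not singletons, so together they contain at most $8\delta|K|$ jobs.

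Every cell $Z$ outside these slices satisfies $Z^\circ\subseteq A$ or $Z^\circ\cap A=\emptyset$. By (4), the jobs owned by $K$ thus contribute at most $9\delta|K|$, in absolute value, to $|A\cap B_t|-|A\cap S_t|$. All owners together contribute at most $36c\delta r/\eta$.

By (2), the three error terms sum to at most $\beta r/2\le\beta N_t(u)$. For a weight label, exchange $\rho$ with $\rho'$ and the sets with their complements. The same argument applies, because the active jobs were bounded in absolute value. □

**Lemma 4** *$F(\mathbf S')\le(1+\epsilon)^2F(\mathbf S)$ for all $\Gamma$ and $\Lambda$.*

*Proof* Let $Q_a(S,x)=\sum_{j\in S:\,a_j\ge x}a_j$. For $a\in\{\bar p,\hat p\}$, summing over powers $\tau$ of $q$ gives

$$\sum_{\tau\ge x}\tau N_t(a,\tau)=\sum_{j\in S_t:\,a_j\ge x}\ \sum_{x\le\tau\le a_j}\sqrt{a_j\tau}\ \le\ \frac{Q_a(S_t,x)}{1-q^{-1/2}}.$$

Lemma 3 and the choice of $\beta$ then yield

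$$Q_a(S'_t,x)\le(1+\epsilon)\,Q_a(S_t,x)\qquad\text{for all }t\text{ and }x\ge0.\tag{5}$$

The same holds for the complements when $a\in\{\bar w,\hat w\}$.

For two chains $\mathbf S$ and $\mathbf R$, let $F(\mathbf S,\mathbf R)$ be the maximum over $U_p^\Gamma\times U_w^\Lambda$ of

$$\sum_tp(S_t\setminus S_{t-1})\,w(R^c_{t-1})=\sum_tp(S_t)\,w(R_t\setminus R_{t-1}).$$

Fix $w$, and let $t(y)$ be the number of $t\in[n]$ with $w(R^c_{t-1})\ge y$. The jobs whose processing time has coefficient at least $y$ are exactly those of $S_{t(y)}$. By (1), the maximum over $p$ equals

$$\min_{\theta\ge0}\Big\{\Gamma\theta+\int_0^\infty\big(\bar p(S_{t(y)})+Q_{\hat p}(S_{t(y)},\theta/y)\big)\,dy\Big\}.$$

So (5) gives $F(\mathbf S',\mathbf R)\le(1+\epsilon)F(\mathbf S,\mathbf R)$ for every $\mathbf R$. Fixing $p$ instead and using the complements gives $F(\mathbf R,\mathbf S')\le(1+\epsilon)F(\mathbf R,\mathbf S)$. Hence

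$$F(\mathbf S',\mathbf S')\le(1+\epsilon)F(\mathbf S,\mathbf S')\le(1+\epsilon)^2F(\mathbf S,\mathbf S).\qquad\square$$

Theorem 2 follows from Lemmas 1, 2 and 4.

### 2.2 A short signature for the robust cost

We return to the original data. We assume $\Gamma,\Lambda\ge1$, since a zero budget is equivalent to a unit budget with zero deviations. Let $T\ge1$ be a power of two, which will serve as a guess of the optimal value.

**Theorem 3** *One can assign a signature to every chain so that the following hold.*

1. *If $\mathbf S$ and $\mathbf S'$ have the same signature, then $\min\{F(\mathbf S),2T\}\le(1+2\epsilon)^2F(\mathbf S')+11\epsilon T$.*
2. *Given a family $\mathcal F$, one can compute one chain in $\mathcal F$ for each signature attained by a chain in $\mathcal F$, in time polynomial in $|\mathcal F|$, $\log T$ and the input size.*

From now on, a *scenario* is any pair with $0\le p\le\bar p+\hat p$ and $0\le w\le\bar w+\hat w$. Its two *expenses* are

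$$\gamma(p)=\frac1\Gamma\sum_{j:\,\hat p_j>0}\frac{\max(0,p_j-\bar p_j)}{\hat p_j}$$

and $\lambda(w)$, defined likewise.

**Observation 3**

1. *$F(\mathbf S)$ is the largest cost of a scenario with both expenses at most 1. If both expenses are at most $x\ge1$, the cost is at most $x^2F(\mathbf S)$.*
2. *If $\sum_ip^i\le p$, then $\sum_i\gamma(p^i)\le\gamma(p)$. The coordinatewise maximum of vectors $p^i$ has expense at most $\sum_i\gamma(p^i)$. The same holds for $\lambda$.*

Indeed, $f$ is monotone and bilinear, and a vector of expense at most 1 is dominated by a convex combination of elements of $U_p^\Gamma$. The other statements hold because each term of $\gamma$ is nondecreasing, convex and zero at zero.

The *chart* of a chain under a scenario is the plane region

$$G(\mathbf S,p,w)=\bigcup_{t=1}^n\,[0,p(S_t)]\times[0,w(S^c_{t-1})].$$

Its area is $f(\mathbf S,p,w)$.

Let $m=12/\epsilon$ and $M=2^m$. A *tile* is a rectangle $z=(X/M,X]\times(Y/M,Y]$, where $X=2^i$ and $Y=2^k$ for integers $i\equiv k\pmod m$. Its *shift* is $i\bmod m$, and its *size* is $V_z=XY$. The tiles of one shift partition the open positive quadrant. A tile is *useful* if

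$$\frac{\epsilon^2T}{8n^2}\le V_z\le M^2T,\qquad X\le MP,\qquad Y\le MW.$$

There are polynomially many useful tiles, and they have $O(\log n)$ different sizes. The *gain* $g_z(\mathbf S,p,w)$ is the area of $G(\mathbf S,p,w)\cap z$. The next lemma shows that the adversary loses little by paying for each tile separately.

**Lemma 5** *For every chain $\mathbf S$ there is a set $\mathcal Z$ of useful tiles of one shift, with total size at most $M^2T$, and there are scenarios $(p^z,w^z)$ for $z\in\mathcal Z$, such that:*

1. *$\gamma(p^z)$ and $\lambda(w^z)$ are at most $V_z/(\epsilon T)$;*
2. *$\sum_z\gamma(p^z)\le1$ and $\sum_z\lambda(w^z)\le1$;*
3. *$\sum_zg_z(\mathbf S,p^z,w^z)\ge\min\{F(\mathbf S),2T\}-5\epsilon T$.*

*Proof* Scaling down a worst scenario if necessary, take $(p,w)$ with expenses at most 1 whose chart $G$ has area $A=\min\{F(\mathbf S),2T\}$. The chart lies under a staircase from $(0,w(\mathcal J))$ to $(p(\mathcal J),0)$. At step $t$, the staircase moves right by the processing times of the jobs of $S_t\setminus S_{t-1}$, and then down by their weights.

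Mark the last point of the staircase on each line $x=2^i$, and its first point on each line $y=2^i$. For the point marked on $x=2^i$, the product $xy$ is at most twice the area of $G$ in the strip $2^{i-1}<x\le2^i$. The same holds for horizontal lines, so all the products sum to at most $4A$. Choose a shift for which the products on the lines of that shift sum to at most $4A/m$.

Consider the tiles $z$ of this shift that meet the staircase in an arc of positive length. Such an arc runs from a point $(x_0,y_0)$ to a point $(x_1,y_1)$, both marked on lines of the shift. Different arcs have different starts and different ends. Therefore

$$\sum_zx_0y_0\le4A/m,\qquad\sum_zx_1y_1\le4A/m.$$

Since $X/M\le x_0\le P$ and $Y/M\le y_1\le y_0\le W$, these tiles satisfy $X\le MP$ and $Y\le MW$. Their total size is at most $4M^2A/m\le M^2T$.

Let $p^z$ and $w^z$ be the portions of $p$ and $w$ traversed by the arc. Item 2 follows from Observation 3. The chart of $(p^z,w^z)$ is the region under the arc translated by $(-x_0,-y_1)$. It lies in $[0,X]\times[0,Y]$ and has area at least $\int_{\text{arc}}y\,dx-x_1y_1$. Its part with $x\le X/M$ has area at most $x_0y_0$, and its part with $y\le Y/M$ has area at most $x_1y_1$. The integrals sum to $A$, so the gains sum to at least $A-12A/m\ge A-2\epsilon T$.

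We now discard the tiles of size less than $V=\epsilon^2T/(8n^2)$. Their total gain is at most the area of $G\cap\{xy\le V\}$. In a rectangle $[0,a]\times[0,b]$, a point with $xy\le V$ has $x\le\sqrt{Va/b}$ or $y\le\sqrt{Vb/a}$, so such points occupy an area of at most $2\sqrt{Vab}$. As $G$ is a union of $n$ rectangles of area at most $2T$, we lose at most $2n\sqrt{2VT}=\epsilon T$.

Finally, we discard the tiles that violate item 1. By item 2, their total size, and hence their total gain, is at most $2\epsilon T$. □

We next summarize the behavior of a chain on a tile with $O(1)$ bits. Let $\mu=\epsilon^2/M^2$, $d=\lceil\log_q\mu^{-2}\rceil$ and $\nu=\mu/(d+1)$. For a tile $z$, the *yield* of job $j$ is $e_j=\Gamma\hat p_jY/T$. A deviation of length $xX$ on job $j$ has expense

$$\frac x{e_j}\cdot\frac{V_z}T.\tag{6}$$

Group 0 consists of the jobs with $e_j\ge1/\mu$. For $i\in[d]$, group $i$ consists of the other jobs with $\mu q^{i-1}\le e_j<\mu q^i$. Jobs with $e_j<\mu$ are in no group. For a set $S$ and $i\in[d]$, let $L_i(S)$ be the sum of $\hat p_j$ over the jobs of $S$ in group $i$. Let $L_0(S)$ be the corresponding sum for group 0, plus $\bar p(S)$.

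**Definition 3** A set $S$ is *full* for $z$ if $L_0(S)\ge X$. Its *time view* $\pi_z(S)$ is then $(1,0,\dots,0)$. Otherwise, $\pi_z(S)$ is the vector of the numbers $\min\{1,L_i(S)/X\}$ for $0\le i\le d$, each rounded down to a multiple of $\nu$. The *weight view* $\omega_z(S)$ is defined in the same way from $\bar w,\hat w,\Lambda$, with $X$ and $Y$ exchanged. The word "full" will always refer to the time view. The *trace* of $\mathbf S$ on $z$ is the set

$$\big\{\big(\pi_z(S_t),\omega_z(S^c_{t-1})\big):\ t\in[n],\ \pi_z(S_t)\ne0,\ S_{t-1}\text{ is not full for }z\big\}.$$

There are $O(1)$ possible traces. Let $\alpha=2\mu/\epsilon=2\epsilon/M^2$.

**Lemma 6** *Suppose that the trace of $\mathbf S$ on $z$ equals the trace of $\mathbf S'$ on $z'$. For every scenario $(p,w)$ with expenses at most $V_z/(\epsilon T)$, there is a scenario $(p',w')$ such that*

$$\frac{\gamma(p')}{V_{z'}}\le q\,\frac{\gamma(p)}{V_z}+\frac\mu T,\qquad\frac{\lambda(w')}{V_{z'}}\le q\,\frac{\lambda(w)}{V_z}+\frac\mu T,\qquad\frac{g_{z'}(\mathbf S',p',w')}{V_{z'}}\ge\frac{g_z(\mathbf S,p,w)}{V_z}-2\alpha.$$

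*Proof* Let $(X,Y)$ and $(X',Y')$ be the upper corners of the two tiles. For $i\in[d]$, let $x_iX$ be the sum of $\max(0,p_j-\bar p_j)$ over group $i$ of $z$, and let $x_0=1$.

We build $p'$ from $\bar p$ as follows. In each group $i$ of $z'$, we let jobs deviate in the order in which they enter $\mathbf S'$, the last one possibly in part. We stop when the total deviation is $x_iX'$ or the group is exhausted. By (6), group 0 has expense at most $\mu V_{z'}/T$. The yields in two groups of the same index $i\ge1$ differ by a factor of at most $q$. This proves the first inequality.

For a view $\pi$, let $\phi(\pi)=\min\{1,\ \pi_0+\sum_{i\ge1}\min(x_i,\pi_i)\}$. Then, for every $t$,

$$\min\{1,p(S_t)/X\}\le\phi(\pi_z(S_t))+\alpha,\qquad p'(S'_t)/X'\ge\phi(\pi_{z'}(S'_t)).\tag{7}$$

The second bound holds by construction. For the first, rounding the view loses at most $(d+1)\nu=\mu$, and by (6) the jobs in no group deviate by at most $\mu X/\epsilon$ in total.

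We construct $w'$ and a function $\psi$ symmetrically, letting the *last* jobs of $\mathbf S'$ deviate. This gives the second inequality, and the analogue of (7) for the complements.

Rescale the two charts so that both tiles become $(1/M,1]^2$. Take a point $(x,y)$ of the first chart with both coordinates in $(1/M+\alpha,1]$. It lies in the rectangle of some step $t$. If $S_{t-1}$ is full, decrease $t$ to the first step at which $S_t$ is full; then $\phi(\pi_z(S_t))=1$, and $w(S^c_{t-1})$ has not decreased. In either case,

$$x\le\phi(\pi_z(S_t))+\alpha,\qquad y\le\psi(\omega_z(S^c_{t-1}))+\alpha.$$

Since $x>\alpha$, the time view is nonzero, so this pair of views belongs to the trace. It therefore also occurs for $\mathbf S'$ on $z'$. By (7) and its analogue, $(x-\alpha,y-\alpha)$ lies in the second chart and in its tile. The points of the tile that we excluded have area at most $2\alpha$, which proves the third inequality. □

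**Definition 4** A useful tile is *small* if $V_z\le\epsilon T$, and *large* otherwise. Its *kind* for a chain consists of its shift, its trace, and either its size (if it is large) or the word "small". The *signature* of the chain lists, for each kind, the total size of the useful tiles of that kind.

Large tiles have $O(1)$ different sizes, so there are $O(1)$ kinds.

**Lemma 7** *Signatures satisfy item 1 of Theorem 3.*

*Proof* Apply Lemma 5 to $\mathbf S$, and let $A=\min\{F(\mathbf S),2T\}$. Consider the pairs $(z',z)$ such that $z\in\mathcal Z$ and the kind of $z'$ for $\mathbf S'$ equals the kind of $z$ for $\mathbf S$. For each pair, Lemma 6 turns $(p^z,w^z)$ into a scenario for $z'$.

We give these pairs nonnegative coefficients $x_{z'z}$ such that

$$\sum_zx_{z'z}\le1\quad\text{for all }z',\qquad\sum_{z'}V_{z'}x_{z'z}=V_z\quad\text{for all }z\in\mathcal Z.$$

For a large kind, the two chains have equally many tiles, and we use the 0–1 coefficients of an injection. For a small kind of total size $V$, we set $x_{z'z}=V_z/V$. With these coefficients, each of the two total expenses is at most $q+\mu M^2\le1+2\epsilon$. The total gain is at least $A-5\epsilon T-2\alpha M^2T=A-9\epsilon T$.

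Keep the coefficients of the large tiles fixed. Maximize the total gain over the other coefficients, subject only to $x\ge0$, to $\sum_zx_{z'z}\le1$ for each $z'$, and to the two bounds $1+2\epsilon$ on the total expenses. Add slack variables and take a basic optimal solution. Its number of positive variables is at most the number of tiles $z'$ plus two. Each $z'$ has a positive coefficient or a positive slack, so at most two tiles have fractional coefficients. Dropping these two small tiles loses at most $2\epsilon T$.

Each tile $z'$ now has at most one scenario. Let $(p',w')$ be the coordinatewise maximum of these scenarios. Its expenses are at most $1+2\epsilon$, and its chart contains all their charts. The tiles have the same shift and are therefore disjoint, so $f(\mathbf S',p',w')\ge A-11\epsilon T$. Observation 3(1) completes the proof. □

**Lemma 8** *Signatures satisfy item 2 of Theorem 3.*

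*Proof* For a set $S$, call a useful tile *closed* if $S$ is full for it. Call it *open* if it is not closed and $\pi_z(S)\ne0$. Along a chain, the trace of a tile is empty while its time view is zero, and it no longer changes once the tile is closed.

Every set $S$ has $O(\log n)$ open tiles. To see this, let the tile with corner $(X,Y)$ be open, so that $L_i(S)\ge\nu X$ for some $i$. A tile of the same size with $X'\le\mu^2\nu X$ has $Y'\ge Y/\mu^2$. All jobs in a group of the first tile are then in group 0 of the second, and $\nu X\ge X'$, so the second tile is closed. Hence there are $O(1)$ open tiles of each size.

We describe a partial chain $S_0,\dots,S_t$ by a *state*, which consists of:

- the index $t$ and the set $S_t\in\mathcal F$;
- the traces collected so far on the open tiles;
- for each kind, the total size of the closed tiles of that kind.

The second item takes $O(\log n)$ bits. The third consists of $O(1)$ polynomially bounded integer multiples of the smallest useful size. So there are polynomially many states.

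A state and the next set $S_{t+1}\supseteq S_t$ determine the next state in polynomial time. A state with $t=n$ and $S_n=\mathcal J$ determines the signature. It thus suffices to explore all reachable states, keeping one partial chain for each. □

Lemmas 7 and 8 establish Theorem 3.

### 2.3 Arbitrary budgets: PTAS

It remains to compare the candidate schedules.

**Lemma 9** *Given a schedule $\sigma$, one can compute in polynomial time an estimate between $F(\sigma)/(1+\epsilon)$ and $F(\sigma)$.*

*Proof* Scan the jobs in order, trying the four combinations of deviations for each. A state records the position, the two numbers of deviations used, and the current time. After each job, round a positive current time down to a power of $1+\epsilon/(2n)$. Keep the largest accumulated cost for each of the polynomially many states. Every completion time is underestimated by a factor of at most $(1+\epsilon/(2n))^n\le1+\epsilon$. □

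**Algorithm 1**

1. If every job has $\bar p_j+\hat p_j=0$ or $\bar w_j+\hat w_j=0$, return a schedule that starts with all the jobs of the first sort.
2. Compute the family $\mathcal F$ of Theorem 2.
3. For each power of two $T$ with $1\le T\le2PW$, compute one chain in $\mathcal F$ per signature, and turn each chain into a schedule.
4. Return the schedule with the smallest estimate in Lemma 9.

*Proof of Theorem 1* The algorithm runs in polynomial time. If it stops at step 1, its schedule has cost zero. Otherwise $\mathrm{opt}\ge1$, and Theorem 2 provides a chain $\mathbf S^*$ in $\mathcal F$ with $1\le F(\mathbf S^*)\le(1+\epsilon)^4\,\mathrm{opt}$.

Consider the iteration with $F(\mathbf S^*)\le T<2F(\mathbf S^*)$, and the computed chain $\mathbf S$ that has the signature of $\mathbf S^*$. By Theorem 3 and $\epsilon\le1/20$,

$$\min\{F(\mathbf S),2T\}\le(1+2\epsilon)^2F(\mathbf S^*)+11\epsilon T<2T.$$

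The minimum is therefore $F(\mathbf S)$. The returned schedule costs at most

$$(1+\epsilon)^5\big((1+2\epsilon)^2+22\epsilon\big)\,\mathrm{opt},$$

and this factor tends to 1 as $\epsilon$ tends to 0. □

**Corollary 1** *There is also a PTAS when at most $\Omega$ of the $2n$ parameters $p_j,w_j$ may deviate, with $\Omega$ part of the input.*

*Proof* The objective is the maximum of $F$ over the integer pairs with $\Gamma+\Lambda=\Omega$. Let $k=\max\{1,\lfloor\epsilon\Omega\rfloor\}$, and keep the $O(1)$ pairs in which one budget is a multiple of $k$. Rounding the smaller budget of a pair up to such a multiple decreases the larger one by at most a fraction $2\epsilon$. Scaling the corresponding deviations shows that the maximum over the kept pairs is at least $1-2\epsilon$ times the objective.

Theorem 2 gives one chain that is good for all pairs at once. Run Algorithm 1 with states that store the information of Lemma 8 for every kept pair, and with estimates maximized over these pairs. Theorem 3 holds for each pair with the same $T$, so the previous proof applies to the maximum. □

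## 3 Minimizing weighted completion times with two lists

We now let the adversary choose $p$ from one explicit list and, independently, $w$ from another.

**Theorem 4** *For two independent lists with numbers written in binary, the problem has no polynomial constant-factor approximation unless $\mathcal P=\mathcal{NP}$.*

We borrow from [13] the idea of reducing from LABEL COVER with scenarios that count badly ordered pairs of jobs. The new difficulty is that the adversary may combine the times of one scenario with the weights of another. We make these combinations cheap by spreading the scenarios over many scales, so that any two of them share at most two scales.

An instance of LABEL COVER is a bipartite graph $(V,V',E)$ with a map $\pi_{vv'}:\mathbb Z_k\to\mathbb Z_k$ for each edge. A labeling $\ell$ satisfies the edge $vv'$ if $\pi_{vv'}(\ell(v))=\ell(v')$. We use the following form of its hardness [7,14]. For each integer $g\ge2$, there are constants $k\ge2$ and $D$ such that, on graphs of maximum degree $D$, it is $\mathcal{NP}$-hard to distinguish between two cases:

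- *positive instances*, where some labeling satisfies all edges;
- *negative instances*, where no labeling satisfies more than a fraction $1/g$ of the edges.

**Definition 5** A *conflict* is a sequence $(v_1,c_1),\dots,(v_g,c_g)$ in which the $v_i\in V$ are distinct neighbors of some $v'\in V'$, and the values $\pi_{v_iv'}(c_i)$ are distinct.

**Observation 4** *A labeling that satisfies all edges has $\ell(v_i)=c_i$ for at most one index $i$ of each conflict. In a negative instance, every labeling of $V$ has $\ell(v_i)=c_i$ for all indices $i$ of some conflict.*

For the second statement, suppose there is no such conflict. Then every $v'$ sees at most $g-1$ projected labels. Giving it the most frequent one satisfies at least a fraction $1/(g-1)$ of the edges, a contradiction.

Each conflict shares a vertex of $V$ with a bounded number of other conflicts. We can thus color the conflicts greedily with a constant number $\chi$ of colors, so that conflicts sharing a vertex have different colors.

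**Lemma 10** *There are a constant $N$ and lists $H_1,\dots,H_\chi$ of elements of $[N]^g$ such that:*

1. *every list meets every product $A_1\times\dots\times A_g$ of subsets of $[N]$ of size at least $N/k$;*
2. *for any two different entries $x,y$, from the same list or not, at most two indices $i$ satisfy $x_i\in\{y_1,\dots,y_g\}$.*

*Proof* Fill each list with $2gk^gN$ independent uniform tuples. Item 1 fails with probability at most $\chi2^{gN}e^{-2gN}$. Item 2 fails with probability at most $(2\chi gk^gN)^2g^3(g/N)^3$. Both bounds tend to zero as $N$ grows. □

These lists do not depend on the instance, so the following reduction is deterministic.

*Proof of Theorem 4* Create a *block* for each element of $V\times[N]$, and number the blocks $1,\dots,B$. Block $b$ contains the $k$ jobs $(b,c)$ with $c\in\mathbb Z_k$.

A *test* consists of a conflict $(v_i,c_i)_{i\in[g]}$ and an entry $x$ of the list of its color. It involves the $g$ distinct blocks $b_i=(v_i,x_i)$. Each test contributes one time vector and one weight vector, whose only nonzero entries are

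$$p_{(b_i,c_i)}=g^{2b_i},\qquad w_{(b_i,c_i+1)}=g^{2(B-b_i)}\qquad(i\in[g]).$$

The construction takes polynomial time. Let $R=g^{2B}$. If two different tests share a block, their conflicts are equal or have different colors, so the tests use different entries. By Lemma 10(2), they share at most two blocks.

Suppose the instance is positive, and let $\ell$ satisfy all edges. Schedule the blocks by increasing number. In a block of a vertex with label $c$, use the order $c,c-1,\dots,c+1$ modulo $k$. Then $(b,c')$ precedes $(b,c'+1)$ only when $c'=c$.

Fix any time vector and any weight vector. The cost is the sum of $p_iw_j$ over the pairs in which job $i$ equals or precedes job $j$. At most $g^2$ nonzero terms involve different blocks, and each is at most $R/g^2$. Each block common to the two tests contributes at most $R$. If the tests differ, there are at most two such blocks. If they coincide, at most one block contributes, by Observation 4. Hence $\mathrm{opt}\le3R$.

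Suppose now that the instance is negative, and consider any schedule. In each block $b$, some job $(b,c)$ precedes $(b,c+1)$, since a linear order has no cycle. Select one such $c$ per block. Label each $v\in V$ with a value selected by at least $N/k$ of its blocks. By Observation 4, some conflict agrees entirely with this labeling. By Lemma 10(1), this conflict has a test in which every block $b_i$ has selected $c_i$. Under the two vectors of this test, the schedule costs at least $gR$.

A ratio below $g/3$ would thus distinguish the two cases, and $g$ is arbitrary. □
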